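\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\gau}{\mathrm{gau}}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the moments of a random determinant\\ with an arbitrary mean matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=M+B$, where $M$ is any real $n\times n$ matrix and $B$ has i.i.d.\ real entries with mean zero, variance one and a finite moment of order $\max(q,4)$. For each real $q>0$, we determine $\E|\det A|^q$ up to a factor which is bounded uniformly in $n$ and $M$. Under an explicit bulk condition on the singular values of $M$, we find the exact asymptotics, including the constant. Both results extend to Gram determinants, where the bulk condition holds automatically if the difference of the two dimensions tends to infinity.
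\end{abstract}

\tableofcontents

\section{Introduction}
Let $Y$ be a real random variable with $\E Y=0$ and $\E Y^2=1$, and write $\kappa_3=\E Y^3$, $\kappa_4=\E Y^4-3$. Let $B=(Y_{ij})_{n\times n}$ consist of independent copies of $Y$ and let $M$ be a deterministic real $n\times n$ matrix. We study the absolute moments
\begin{equation}
f_q(M)=\E|\det A|^q,\qquad A=M+B,\qquad q>0.
\end{equation}
When $Y$ is standard normal, we write $f_q^{\gau}(M)$. The second moment is the same for every $Y$,
\begin{equation}\label{second}
f_2(M)=\int_0^\infty e^{-y}\det(y+MM^T)\,dy .
\end{equation}
Formulae of this type are well known (see \cite{FK}), and \eqref{second} is reproved below. For other $q$, precise results are available in three situations.

\begin{enumerate}
\item \emph{All entries of $M$ are equal and $q\in\{4,6\}$.} The centered fourth moment is due to Nyquist, Rice and Riordan \cite{NRR}, and its Gram version to Dembo \cite{Dembo}. Beck \cite{Beck} allowed a nonzero mean in both, treating it as a perturbation of rank one. Beck, Lv and Potechin \cite{BLP1,BLP2} found the sixth moment. These formulae are exact.

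\item \emph{$Y$ is normal.} Then $f_q(M)$ is a hypergeometric function of the matrix argument $MM^T$ \cite[Theorem 10.3.7]{Muirhead}. Its size for large $n$ is not apparent from this expression.

\item \emph{$M=z\sqrt n\,I$ with $|z|\le r<1$, and $Y$ has all moments.} Cipolloni and Landon \cite[Theorem 1.4]{CL} recently obtained the asymptotics for all $q>0$ by means of local laws and Dyson Brownian motion. This proved a conjecture of Serebryakov and Simm. Their theorem also covers complex matrices and products of several determinants, which we do not consider.
\end{enumerate}

For a general mean, the results known to us describe the determinant on the exponential scale, see \cite{VZ,HS} and, for symmetric matrices, \cite{BBM}.

\subsection*{Main results}
We treat all real $q>0$ and mean matrices of any rank and norm. The answer is expressed through the integrand in \eqref{second}.

\begin{definition}[$\bar\mu,\bar v,\bar\Omega$]\label{DefMain}
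Let $\bar\mu$ and $\bar v$ be the mean and the variance of the probability density on $(0,\infty)$ proportional to $e^{-y}\det(y+MM^T)$. Put
\begin{equation}
\bar\Omega=\bar\mu^2\sum_i\big[(\bar\mu+MM^T)^{-1}\big]_{ii}^2\;\sum_l\big[(\bar\mu+M^TM)^{-1}\big]_{ll}^2 .
\end{equation}
\end{definition}

\begin{theorem}\label{ThmOrder}
Let $q>0$ and $\E|Y|^{\max(q,4)}<\infty$. There is a constant $C$, depending only on $q$ and the law of $Y$, such that for every $n$ and every $M$,
\begin{equation}
C^{-1}\le\frac{f_q(M)}{f_2(M)^{q/2}\;\bar v^{\,q(q-2)/4}}\le C .
\end{equation}
\end{theorem}

\begin{theorem}\label{ThmExact}
Let $q>0$ and $\E|Y|^{\max(q,4)}<\infty$. Along every sequence of matrices $M$ satisfying the \textbf{bulk condition} $\bar v/\bar\mu^2\to0$,
\begin{equation}
f_q(M)\sim \mathcal C_q\,\exp\Big(\frac{q(q-2)}8\,\kappa_4\bar\Omega\Big)\,f_2(M)^{q/2}\;\bar v^{\,q(q-2)/4},
\end{equation}
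where, with $\mathsf G$ denoting the Barnes function,
\begin{equation*}
\mathcal C_q=\frac{2^{-q(q-2)/4}\,\pi^{q/4}\,\mathsf G(\frac12)}{\mathsf G(\frac{q+1}2)\,\mathsf G(\frac{q+2}2)},\qquad\text{so that}\qquad \mathcal C_2=1,\quad \mathcal C_4=\frac12,\quad \mathcal C_6=\frac1{48}.
\end{equation*}
\end{theorem}

For $q\ge3$, the dependence on $Y$ can be found without the bulk condition.

\begin{theorem}\label{ThmUniv}
Let $q\ge3$ and $\E|Y|^{\max(q,4)}<\infty$. Along every sequence of matrices $M$ with $\bar v\to\infty$,
\begin{equation}
f_q(M)\sim\exp\Big(\frac{q(q-2)}8\,\kappa_4\bar\Omega\Big)\,f_q^{\gau}(M).
\end{equation}
\end{theorem}

\begin{corollary}[Gram determinants]\label{CorGram}
Let $U=M+B$ be of size $n\times p$, $p\le n$. Theorems \ref{ThmOrder}--\ref{ThmUniv} remain valid, with \eqref{second} and Definition \ref{DefMain} unchanged, if we put
\begin{equation}
f_q(M)=\E\det(U^TU)^{q/2}\cdot\prod_{k=1}^{n-p}\frac{2^{q/2}\,\Gamma(\frac{k+q}2)}{\Gamma(\frac k2)} .
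\end{equation}
If $n-p\to\infty$, the bulk condition holds for every choice of $M$.
\end{corollary}

\begin{example}[Constant mean]
If all entries of $M$ equal $m_1$, then $f_2(M)=n!\,(1+nm_1^2)$, $\bar\mu\sim\bar v\sim n$ and $\bar\Omega\to1$. For $\operatorname{Exp}(1)$ entries we have $m_1=1$ and $\kappa_4=6$. Theorem \ref{ThmExact} gives $f_4\sim\frac12e^6n!^2n^4$ and $f_6\sim\frac1{48}e^{18}n!^3n^9$, in agreement with \cite{Beck} and \cite{BLP2}.
\end{example}

\begin{example}[Characteristic polynomial]
Let $M=z\sqrt n\,I$ with $z$ real. Under the density of Definition \ref{DefMain}, $y+nz^2$ is a gamma variable of shape $n+1$ conditioned to exceed $nz^2$. Hence, whenever $\sqrt n\,(1-z^2)\to+\infty$,
\begin{equation}
f_q(M)\sim\mathcal C_q\,e^{q(q-2)\kappa_4(1-z^2)^2/8}\,\big(n!\,e^{nz^2}\big)^{q/2}\,n^{q(q-2)/4}.
\end{equation}
This is the real one-point formula of \cite{CL}, without its error rate, but with $\max(q,4)$ moments and with $z$ allowed to approach the edge. For $|z|\ge1$, Theorem \ref{ThmOrder} applies with $\bar v$ of order $\min\{n,(1-z^{-2})^{-2}\}$.
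\end{example}

\begin{example}[General singular values]
Suppose the eigenvalue distribution of $MM^T/n$ converges weakly to a probability measure $\varrho$ with $\int x^{-1}d\varrho\in(1,\infty]$. Let $y_*>0$ solve $\int(y_*+x)^{-1}d\varrho=1$. Laplace's method gives $\bar\mu\sim ny_*$ and $\bar v\sim n/\int(y_*+x)^{-2}d\varrho$, so Theorem \ref{ThmExact} applies.
\end{example}

We reveal $A$ row by row, as in the proofs of the logarithmic law for $M=0$ \cite{Girko,NV,BPZ}. After each row, the conditional second moment again has the form \eqref{second}. We show that the expression in Theorem \ref{ThmExact}, recomputed after each row, is nearly a martingale. To identify the constant, we rotate the remaining rows in the Gaussian case so that the mean matrix acquires many small singular values. Such a matrix can be compared with $M=0$.

\section{Proof of Theorem \ref{ThmOrder}}
Put $s=q/2$ and $s_*=\max(s,2)$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $q$ and the law of $Y$ unless stated otherwise.

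We prove all results in a slightly larger class. Each row of $B$ is either \textbf{ordinary} (independent copies of $Y$) or \textbf{Gaussian} (independent standard normal entries). The sum over rows in $\bar\Omega$ then runs over the ordinary rows only.

\subsection{Admissible densities}
\begin{definition}
A probability density on $(0,\infty)$ is \textbf{admissible} if it is proportional to a finite product $e^{-y}\prod_i(y+\lambda_i)$ with $\lambda_i\ge0$. A positive function $h$ is \textbf{slow} if $|h'(y)|\le h(y)/y$.
\end{definition}

\begin{lemma}\label{LemAdm}
An admissible density with mean $\mu$ and variance $\sigma^2$ satisfies
\begin{equation}
1+\#\{i:\lambda_i=0\}\le\mu\le\sigma^2\le\mu^2,
\end{equation}
and its $k$-th absolute central moment is at most $C_k\sigma^k$. If the ratio of two admissible densities is slow, their means differ by a factor of at most $2$ and their variances by at most an absolute factor.
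\end{lemma}
\begin{proof}
The density $\rho$ is a mixture of gamma densities of shape at least $1+\#\{i:\lambda_i=0\}$, each with variance equal to its mean. This gives the first two inequalities. Also, $\rho$ is log-concave on a half-line. By standard facts about such densities \cite[Section 5]{LV}, we have $\sigma\le\mu$, the stated moment bounds, $\sup\rho\le1/\sigma$, $\rho(\mu)\ge1/(8\sigma)$ and $\int_\mu^\infty\rho\ge1/e$.

Let $\tilde\rho=h\rho$ be admissible with $h$ slow. Since $h/y$ is nonincreasing, $\tilde\mu\le\int y^2\rho/\int y\rho\le2\mu$. By symmetry, $\mu\le2\tilde\mu$. The interval $[\mu,10\mu]$ has $\rho$-mass at least $1/4$, and $h\ge h(\tilde\mu)/20$ on it. Hence $h(\tilde\mu)\le80$, and $1/(8\tilde\sigma)\le\tilde\rho(\tilde\mu)\le80/\sigma$. The opposite bound follows by symmetry.
\end{proof}

\subsection{Revealing one row}
We allow $d$ Gaussian rows with mean zero to be \textbf{frozen}, that is, never revealed. We take $d>0$ only when all rows are Gaussian.

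\begin{definition}[States]
Suppose some rows of $A$ have been revealed. Let $\Gr$ be their Gram determinant and $\Pi$ the projection onto their orthogonal complement. Let $R$ be the set of rows which are neither revealed nor frozen. We call these data a \textbf{state} and write $\E_*$ for the conditional expectation given the state.

Suppose $\Gr>0$. Let $N$ be the $R\times n$ matrix with rows $N_j=\Pi M_j$, where $M_j$ is the $j$-th row of $M$. Let $\lambda_1\le\dots\le\lambda_{|R|+d}$ be the eigenvalues of $N^TN$ on the range of $\Pi$. For integers $k\ge0$ put
\begin{equation}
\chi(y)=\prod_i(y+\lambda_i),\qquad Z_k=\Gr\int_0^\infty y^ke^{-y}\chi(y)\,dy .
\end{equation}
The admissible density proportional to $y^ke^{-y}\chi$ has expectation $\av{\cdot}_k$, mean $\mu_k$ and variance $v_k$. If $\Gr=0$, we put $Z_k=0$ and stop revealing rows.
\end{definition}

In the initial state, $\mu_0=\bar\mu$ and $v_0=\bar v$. In every state,
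\[
Z_{k+1}=\mu_kZ_k,\qquad\mu_{k+1}=\mu_k+\frac{v_k}{\mu_k},\qquad v_{k+1}=v_k+\frac{\av{(y-\mu_k)^3}_k}{\mu_k}-\frac{v_k^2}{\mu_k^2}.
\]
By Lemma \ref{LemAdm}, for fixed $k$,
\begin{equation}\label{compare}
\frac{\mu_k}{\mu_0},\quad\frac{v_k}{v_0},\quad\frac{Z_k}{Z_0\,\mu_k^k}\qquad\text{are all $\asymp1$ and equal to }1+O\Big(\frac{\sqrt{v_0}}{\mu_0}\Big).
\end{equation}

\begin{definition}[$G,H,T_k,g_j,w_j,K_j$]
For $y>0$ and $j\in R$, put
\begin{gather*}
G=(y+NN^T)^{-1},\qquad H=\Pi(y+N^TN)^{-1}\Pi,\qquad T_k=\tr H^k=\tr G^k+d\,y^{-k},\\
g_j=yG_{jj},\qquad w_j=HN_j=N^TGe_j,\qquad K_j=g_jH+w_jw_j^T .
\end{gather*}
\end{definition}
A prime denotes the derivative in $y$. Directly from the definitions,
\begin{equation}\label{ident}
N_i\cdot w_j=\delta_{ij}-yG_{ij},\qquad g_j'=|w_j|^2\le G_{jj}\le\frac1y,\qquad\sum_{j\in R}w_jw_j^T=H-yH^2 .
\end{equation}
We now reveal the row $M_j+b$, where $b$ is the $j$-th row of $B$. Quantities of the new state carry the superscript $+$. We often omit the index $j$.

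\begin{lemma}\label{LemRow}
Let $x=N_j+\Pi b$ and
\begin{equation}
h(y)=x^TKx=1-g+2w\cdot b+b^TKb .
\end{equation}
Then $Z_k^+=Z_k\av h_k$. If $x\ne0$, then $h$ is slow, $\Gr^+\chi^+=h\,\Gr\,\chi$, and
\begin{equation}\label{Jdef}
h\,(H^+-H)=J:=(b^THb-1)\,ww^T-(1+w\cdot b)(wb^TH+Hbw^T)-g\,Hbb^TH .
\end{equation}
Moreover, $0\preceq K\preceq G_{jj}\Pi$, the eigenvectors of $K$ do not depend on $y$, and its nonzero eigenvalues are slow. Finally, if $f$ is a rational function without poles on $[0,\infty)$, then
\begin{equation}\label{mean}
\E_b\av{fh}_k=\av f_k-\av{f'g}_k-k\av{fG_{jj}}_k .
\end{equation}
\end{lemma}
\begin{proof}
On the range of $\Pi$, let $P=y+\sum_{i\ne j}N_iN_i^T$. The matrix determinant lemma and the Sherman--Morrison formula give $\det P=g\chi$ and $P^{-1}=K/g$. So the nonzero eigenvalues of $K$ have the form $g/(y+\lambda)$ with $\lambda\ge0$. They are slow because $0\le g'\le g/y$. This proves the claims about $K$ and shows that $h$ is slow. The second form of $h$ follows from $KN_j=w$.

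We have $\Gr^+=|x|^2\Gr$. The operator $y+(N^+)^TN^+$ on the range of $\Pi^+$ is the compression of $P$ to $x^\perp$. Its determinant and inverse are
\[
\chi^+=\det P\;\frac{x^TP^{-1}x}{|x|^2},\qquad H^+=P^{-1}-\frac{P^{-1}xx^TP^{-1}}{x^TP^{-1}x}.
\]
The first formula says $\Gr^+\chi^+=h\,\Gr\,\chi$. The second gives \eqref{Jdef} after substituting $Kx=(1+w\cdot b)w+gHb$ and $h=(1+w\cdot b)^2+g(b^THb-1)$.

Lastly, $\E_bh=1-g+gT_1+g'$, so $e^{-y}\chi\,\E_bh=e^{-y}\chi+(e^{-y}g\chi)'$. The polynomial $g\chi=\det P$ vanishes at $y=0$, and integration by parts gives \eqref{mean}.
\end{proof}

\subsection{A hypercontractive bound}
The inequalities of Burkholder and Minkowski give $\|\sum X_l\|_u^2\le C_u\sum\|X_l\|_u^2$ for martingale differences $X_l$ and $u\ge2$. Hence, for a vector $z$ and a symmetric matrix $Q$,
\begin{equation}\label{forms}
\|z\cdot b\|_{2s_*}\le C|z|,\qquad\Big\|\sum_{k\ne l}Q_{kl}b_kb_l\Big\|_{2s_*}\le C\|Q\|_{\HS},\qquad\|b^TQb-\tr Q\|_{s_*}\le C\|Q\|_{\HS}.
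\end{equation}

\begin{proposition}\label{PropHyper}
There is a constant $C_*$ such that, in every state with $d=0$ and for every integer $k\ge C_*$,
\begin{equation}
\E_*(\det A)^2=Z_0,\qquad\E_*|\det A|^{2s_*}\le(Z_k/k!)^{s_*}.
\end{equation}
\end{proposition}
\begin{proof}
When all rows are revealed, $Z_k=k!\,(\det A)^2$. By \eqref{mean}, $Z_0$ is a martingale. This proves the first claim and \eqref{second}.

Next, $\xi=Z_k^+/Z_k$ equals $x^TQx$ with $Q=\av K_k\succeq0$. Its mean is $m=N_j^TQN_j+\tr Q\ge\|Q\|$. By \eqref{forms},
\begin{equation}\label{xifluct}
\|\xi-m\|_{s_*}\le C\big(|QN_j|+\|Q\|_{\HS}\big)\le C\sqrt{m\|Q\|}.
\end{equation}
For $u\ge-1$ we have $(1+u)^{s_*}\le1+s_*u+C(u^2+|u|^{s_*})$. Taking $u=\xi/m-1$ gives $\|\xi\|_{s_*}\le m+C_*\|Q\|$, with $C_*$ independent of $k$. But $m=1-k\av{G_{jj}}_k$ and $\|Q\|\le\av{G_{jj}}_k$. So $Z_k^{s_*}$ is a supermartingale for $k\ge C_*$.
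\end{proof}

\subsection{Matrix resolvents}
Fix a large integer $\alpha\ge C_*$. From now on, we write
\[
\av\cdot=\av\cdot_\alpha,\qquad\mu=\mu_\alpha,\qquad v=\sigma^2=v_\alpha,\qquad t=\frac{y-\mu}\sigma,\qquad\Theta=\frac y\mu+\frac\mu y+|t| .
\]
By Lemma \ref{LemAdm} and \eqref{compare}, $\av{\Theta^k}\le C$ for $k\le\alpha$. We write $f\prec E$ if $|f(y)|\le C\,\Theta(y)^kE$ for all $y>0$, with an absolute exponent $k$. Only finitely many such exponents occur, and we take $\alpha$ larger than all of them. Thus $f\prec E$ implies $\av f=O(E)$.

For slow $f$, the ratio $f(y)/f(\mu)$ lies between $y/\mu$ and $\mu/y$. Therefore
\begin{equation}\label{slow}
f-f(\mu)\prec f(\mu)\,\sigma/\mu,\qquad\av f\asymp f(\mu).
\end{equation}
This applies to $G_{jj}$, $g_j$, $H_{ll}$ and $yH_{ll}$.

\begin{lemma}\label{LemT}
We have $T_1-1\prec1/\sigma$, $T_2\prec1/v$, $vT_2(\mu)=1+O(\sigma/\mu)$ and $\av{yT_1}\le\mu$.
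\end{lemma}
\begin{proof}
Put $\tilde T_k=T_k+\alpha y^{-k}$. Integration by parts gives $\av{f(1-\tilde T_1)}=\av{f'}$. The choice $f=y$ proves the last claim. Write
\begin{equation}\label{Tdiff}
\tilde T_1(\mu)-\tilde T_1(y)=(y-\mu)\,\tilde T_2(\mu)\,\vartheta(y),
\end{equation}
where $\vartheta(y)$ lies between $1$ and $\mu/y$. The choice $f=y-\mu$ gives $v\tilde T_2(\mu)\av{t^2\vartheta}=1$. Here $\av{t^2\vartheta}=1+O(\sigma/\mu)$, and $\av{t^2\vartheta}\ge1/\av{t^2/\vartheta}\ge1/C$ by Cauchy--Schwarz. This proves both claims about $T_2$. Now \eqref{Tdiff} is $\prec1/\sigma$, while $f=1$ gives $\av{\tilde T_1}=1$. The first claim follows.
\end{proof}

\begin{definition}[$a_j,\omega_j,\eta_j,a,\Lambda,\beta$]
With resolvents evaluated at $y=\mu$, put
\begin{gather*}
a_j=G_{jj},\qquad\omega_j=\frac{\mu a_j}\sigma,\qquad\eta_j=\sigma\,(G^2)_{jj}+\frac{a_j}{\sqrt\mu},\\
a=\sum_{j\in R}a_j,\qquad\Lambda=\sum_{j\in R}\big(2|w_j|^2+\omega_j^2\big),\qquad\beta=\frac\mu v\in(0,1].
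\end{gather*}
\end{definition}
Note that $a\le C$, $a_j\le1/\mu$, $a_j\le\omega_j\le\sqrt{a_j}$ and $a_j^2\le\eta_j\le2a_j$. For $d=0$, Lemma \ref{LemT} and \eqref{ident} give
\begin{equation}\label{Lambda}
a=1+O(\mu^{-1/2}),\qquad\sum_j|w_j(\mu)|^2=1-\beta+O(\mu^{-1/2}),\qquad\sum_j\omega_j^2=\mu\beta\sum_ja_j^2 .
\end{equation}

\begin{lemma}\label{LemVar}
For each $j\in R$,
\begin{gather}
G_{jj}-a_j\prec\eta_j,\qquad|w-w(\mu)|^2\prec\eta_j,\qquad g-g(\mu)=(y-\mu)\,w\cdot w(\mu),\label{var1}\\
\|K-K(\mu)\|_{\HS}\prec a_j,\qquad\|K(\mu)\|_{\HS}=\omega_j+O(a_j).\label{var2}
\end{gather}
Consequently,
\begin{equation}\label{var3}
\operatorname{Var}_b\av{fh}\le C\eta_j\qquad\text{whenever $f\prec1$ and $\av f=0$}.
\end{equation}
If $\mu$ exceeds a constant, then $\sum_j\eta_j\le Ca\mu^{-1/2}$, and hence $\sum_j\sqrt{a_j\eta_j}\le Ca\mu^{-1/4}$.
\end{lemma}
\begin{proof}
Line \eqref{var1} follows from $G(y)-G(\mu)=(\mu-y)G(y)G(\mu)$, using $\sigma^2(G^3)_{jj}\le\sigma(G^2)_{jj}$ at $y=\mu$. By Lemma \ref{LemT}, $\|g(\mu)H(\mu)\|_{\HS}=\omega_j(1+O(\sigma/\mu))$. This gives the second part of \eqref{var2}. The first part follows by applying \eqref{slow} to the eigenvalues of $K$. In \eqref{var3} we may replace $h$ by $h-h(\mu)$ and use \eqref{forms}.

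It remains to bound $\sigma\tr G(\mu)^2$. If $d\le\mu/2$, then $a=T_1(\mu)-d/\mu\ge1/4$, and $\sigma\tr G^2\le C/\sigma\le C\mu^{-1/2}$. If $d>\mu/2$, then $T_2(\mu)\ge1/(2\mu)$. So $v\le C\mu$, and $\sigma\tr G^2\le\sigma a/\mu\le Ca\mu^{-1/2}$.
\end{proof}

\begin{definition}[$c,\gamma,\Omega,Q_j$]
Put $c_l=\av{yH_{ll}}$ for $l\le n$. For $j\in R$, put $\gamma_j=\av{g_j}$ if row $j$ is ordinary and $\gamma_j=0$ otherwise. Let
\[
\Omega=\frac{|\gamma|^2|c|^2}{\mu^2},\qquad Q_j=\av{K_j}.
\]
\end{definition}
The coordinates of $c$ and $\gamma$ lie in $[0,1]$. By Lemma \ref{LemT}, $|c|^2\le\sum_lc_l\le\mu$ and $|\gamma|^2\le\mu$. By \eqref{slow} and Lemma \ref{LemT},
\begin{equation}\label{Qdiag}
\Omega\le C\mu^2T_2(\mu)^2\le C\beta^2,\qquad(Q_j)_{ll}=\frac{\av{g_j}c_l}\mu\Big(1+O\Big(\frac\sigma\mu\Big)\Big)+\av{w_{jl}^2}.
\end{equation}
In the initial state, \eqref{compare} and \eqref{slow} give $\bar\Omega\asymp\Omega$ and $\bar\Omega=\Omega+O(\sigma/\mu)$.

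\subsection{Auxiliary quantities and their drifts}
The next row is always chosen uniformly from $R$, independently of everything else. For a variable $X$ depending on $j$ and $b$, write
\[
\Sm[X]=\sum_{j\in R}\E_bX=|R|\;\E_*X .
\]
Put $\xi=\av h=Z_\alpha^+/Z_\alpha$ and $\zeta=\xi-1$. In this subsection and the next, $\mu$ is assumed to exceed a large constant.

\begin{definition}[Drift]
A positive function $F$ of the state has \textbf{drift} $\ell$ if there are variables $D,D^*$ such that $F^+/F=1+D/\xi+D^*/\xi^2$ whenever $\xi>0$, and
\[
\Sm[D]=\ell+O(a\mu^{-1/4}),\qquad\Sm[D^2]=O(a\mu^{-1/2}),\qquad\Sm[\,|D^*|\,]=O(a\mu^{-1/4}).
\]
\end{definition}

\begin{proposition}\label{PropZeta}
We have $\Sm[\zeta]=-\alpha a+O(a\mu^{-1/4})$ and $\Sm[\zeta^2]=2\Lambda+\kappa_4\Omega+O(a\mu^{-1/4})$.
\end{proposition}
\begin{proof}
By \eqref{mean} and \eqref{var1}, $\E_b\zeta=-\alpha a_j+O(\eta_j)$. For an ordinary row,
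\[
\operatorname{Var}_b\zeta=4|\av{w_j}|^2+2\|Q_j\|_{\HS}^2+\kappa_4\sum_l(Q_j)_{ll}^2+4\kappa_3\sum_l\av{w_{jl}}(Q_j)_{ll}.
\]
For a Gaussian row the last two terms are absent. By Lemma \ref{LemVar}, the first two terms equal $4|w_j(\mu)|^2+2\omega_j^2+O(\sqrt{a_j\eta_j})$.

If ordinary rows exist, then $d=0$ and $a\asymp1$. Let $j$ range over these rows. By \eqref{Qdiag}, the $\ell^2$ distance between the arrays $((Q_j)_{ll})$ and $(\gamma_jc_l/\mu)$ is at most $C\beta\sigma/\mu+C(\sum_ja_j^2)^{1/2}\le C\mu^{-1/2}$. Thus
\begin{equation}\label{sumQ}
\sum_{j,l}(Q_j)_{ll}^2=\Omega+O(\mu^{-1/2}).
\end{equation}
The matrix $(\av{w_{jl}})$ is a submatrix of $\av{GN}$, whose operator norm is $O(\mu^{-1/2})$. The vectors $(g_j)_j$ and $(H_{ll})_l$ have norms at most $y\sqrt{T_2}$ and $\sqrt{T_2}$. Hence $\sum_{j,l}\av{w_{jl}}\av{g_jH_{ll}}=O(\mu^{-1/2})$. Also $\sum_{j,l}|\av{w_{jl}}|\av{w_{jl}^2}\le C\sum_ja_j^{3/2}\le C\mu^{-1/2}$. So the $\kappa_3$ term is absorbed in the error.
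\end{proof}

\begin{proposition}\label{PropMuV}
The mean $\mu$ has drift $-a$, and the variance $v$ has drift $-\Lambda$.
\end{proposition}
\begin{proof}
Put $U_1=\av{th}$ and $U_2=\av{(t^2-1)h}$. Then
\[
\frac{\mu^+}\mu=1+\frac{\sigma U_1}{\mu\,\xi},\qquad\frac{v^+}v=1+\frac{U_2}\xi-\frac{U_1^2}{\xi^2}.
\]
Both $U_1$ and $U_2$ have variance $O(\eta_j)$ by \eqref{var3}. By \eqref{mean} and \eqref{var1},
\[
\E_bU_1=-\frac{\av g}\sigma+O(\eta_j),\qquad\E_bU_2=-\frac{2\av{tg}}\sigma+O(\eta_j)=-2|w(\mu)|^2+O(\sqrt{a_j\eta_j}).
\]
Again by \eqref{var1}, $\av g-\mu a_j$ is both $O(\mu\eta_j)$ and $O(\sigma a_j)$. The first bound shows that $D=\sigma U_1/\mu$ has mean $-a_j+O(\eta_j)$ and second moment $O(\eta_j)$. This proves the claim for $\mu$.

The second bound shows that $\tilde U=U_1+\omega_j$ has second moment $O(\eta_j)$. For $v$ take $D=U_2-\omega_j^2$ and $D^*=\omega_j^2\xi-U_1^2$. Then $\E_bD^2=O(\eta_j)$, and
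\[
\E_b|D^*|\le\E_b\big(\omega_j^2|\zeta|+2\omega_j|\tilde U|+\tilde U^2\big)=O(\sqrt{a_j\eta_j}),
\]
because $\|\zeta\|_{s_*}\le C\sqrt{a_j}$ by \eqref{xifluct}. Now sum over $j$ using Lemma \ref{LemVar}.
\end{proof}

\begin{proposition}\label{PropC}
If $d=0$, then $|c|^2$ has drift $-2$, and $\mu+|\gamma|^2$ has drift $-1$.
\end{proposition}
\begin{proof}
We treat a column $l$ and an ordinary row $i$ together. For the column, put $f=yH_{ll}$ and $z=\sqrt y\,e_l$. For the row, put $f=g_i=1-N_i^THN_i$ and $z=N_i$, and omit $j=i$ from all sums. In both cases \eqref{ident} gives
\[
\sum_j(z\cdot w_j)^2\le f,\qquad|Hz|^2\le f/y,\qquad0\le f'\le f/y .
\]
Let $\bar f=\av f$, which is $c_l$ or $\gamma_i$. By \eqref{Jdef}, $\bar f^+=\bar f+W/\xi$, where
\[
W=\av{(f-\bar f)h}\pm\av{z^TJz}.
\]
The sign is $+$ for the column and $-$ for the row, and
\[
z^TJz=(z\cdot w_j)^2(b^THb-1)-2(1+w_j\cdot b)(z\cdot w_j)(Hz\cdot b)-g_j(Hz\cdot b)^2 .
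\]
Lemma \ref{LemT} gives $\E_b(b^THb-1)^2\prec1/v$ and $\sum_jg_j^2\prec\mu$. With \eqref{forms}, each of the three terms therefore has $\Sm[(\cdot)^2]\prec\bar f^2/\mu$. The variable $\av{(f-\bar f)h}$ has mean $O(\bar fa_j)$ by \eqref{mean} and variance $O(\bar f^2\eta_j)$ by \eqref{var3}. Hence
\begin{equation}\label{W2}
\Sm[W^2]\le C\bar f^2\mu^{-1/2}.
\end{equation}

For the mean, we have
\[
\Sm[z^TJz]=(T_1-1)\sum_j(z\cdot w_j)^2-2\sum_j(z\cdot w_j)(w_j\cdot Hz)-y|Hz|^2\sum_jG_{jj}.
\]
The middle sum is at most $f/y$ in absolute value, since $\sum_jw_jw_j^T\preceq1/y$. Both $T_1-1$ and $\sum_jG_{jj}-1$ are $\prec\mu^{-1/2}$. Together with \eqref{mean}, this yields
\[
\Sm[W]=-\big\langle y\,(f'\pm|Hz|^2)\big\rangle+O(\bar f\mu^{-1/2}).
\]
For the column, $f'+|Hz|^2=H_{ll}$, so $\Sm[W_l]=-c_l+O(c_l\mu^{-1/2})$. For the row, $f'=|Hz|^2$, so $\Sm[W_i]=O(\gamma_i\mu^{-1/2})$.

For $F=|c|^2$, take $FD=2\sum_lc_lW_l$ and $FD^*=\sum_lW_l^2$. For $F=\mu+|\gamma|^2$, the coordinate $\gamma_j$ disappears, so we take
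\[
FD=\sigma U_1-\xi\gamma_j^2+2\sum_{i\ne j}\gamma_iW_i,\qquad FD^*=\sum_{i\ne j}W_i^2,
\]
with $i$ ranging over ordinary rows. We have $\Sm[\xi\gamma_j^2]=|\gamma|^2+O(1)$ and $\Sm[\xi^2\gamma_j^4]=O(\mu)$. The required bounds now follow from Proposition \ref{PropMuV}, \eqref{W2} and Cauchy--Schwarz.
\end{proof}

\subsection{An approximate martingale}
Let $F_1,\dots,F_4$ be $\mu$, $v$, $|c|^2$ and $\mu+|\gamma|^2$, with drifts $\ell_1,\dots,\ell_4$ as above. The point with coordinates $x_i=\log F_i$ lies in the convex set
\[
0\le x_1\le x_2\le2x_1,\qquad x_3\le x_1,\qquad x_1\le x_4\le x_1+\log2 .
\]

\begin{definition}[Tame functions, $V$]
A function $\psi$ on this set is \textbf{tame} if it is the sum of a linear function of $x_1,x_2$ and a function which is bounded together with its first and second derivatives. If $d>0$, it may depend only on $x_1,x_2$. We put $\dot\psi=\sum_i\ell_i\,\partial_i\psi$. Finally, let
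\begin{equation}
V=\Big(\frac{Z_\alpha}{\mu^\alpha}\Big)^s\,v^{s(s-1)}\exp\Big(\binom s2\kappa_4\Omega\Big).
\end{equation}
If $\Gr=0$, then $V$ and all its multiples are zero by convention.
\end{definition}
The functions $\Omega$, $\beta$, $v/\mu^2$ and negative powers of $\mu$ are tame, and $\dot\Omega=-\Omega+O(a\mu^{-1/2})$. (If $d>0$, then $\Omega=0$.) By \eqref{compare},
\begin{equation}\label{Vcompare}
V\asymp Z_0^sv_0^{s(s-1)},\qquad V=Z_0^sv_0^{s(s-1)}\,e^{\binom s2\kappa_4\Omega}\,\big(1+O(\sigma/\mu)\big).
\end{equation}
Put $\delta=1/4$ if $s\le2$, and $\delta=\min(1/4,\,s/2-1)$ if $s>2$.

\begin{proposition}\label{PropStep}
For tame $\psi$,
\begin{equation}
\Sm\Big[\frac{(Ve^\psi)^+}{Ve^\psi}-1\Big]=\dot\psi+O(a\mu^{-\delta})+o(1)\,\Omega .
\end{equation}
Here $o(1)\to0$ as $\mu\to\infty$, uniformly in the state. The errors depend on $\psi$ only through its tameness bounds.
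\end{proposition}
\begin{proof}
Let $\phi(u)=|u|^3$ for $|u|\le1$ and $\phi(u)=|u|^{s_*}$ otherwise. We first show that
\begin{equation}\label{tail}
\Sm[\phi(\zeta)]\le Ca\mu^{-\delta}+o(1)\,\Omega .
\end{equation}
If $s>2$, this follows from $\|\zeta\|_s\le C\sqrt{a_j}$ and $a_j\le1/\mu$. Let $s\le2$, so that $\phi(u)=\min(u^2,|u|^3)$ and $\phi(u+u')\le C(\phi(u)+\phi(u'))$. A Gaussian row contributes $O(a_j^{3/2})$. For an ordinary row, put
\[
\zeta_1=\sum_l(Q_j)_{ll}(b_l^2-1),\qquad\Delta_j=\sum_l(Q_j)_{ll}^2\le C/\mu .
\]
By \eqref{forms}, $\E_b|\zeta-\zeta_1|^3\le Ca_j^{3/2}$. Split $Y^2-1$ into a bounded centered part and a centered part of variance at most $\varepsilon$. This gives $\E_b\phi(\zeta_1)\le C_\varepsilon\Delta_j^{3/2}+C\varepsilon\Delta_j$. As $\varepsilon$ is arbitrary, $\E_b\phi(\zeta_1)=o(1)\Delta_j$, and \eqref{sumQ} proves \eqref{tail}.

Write $Ve^\psi=Z_\alpha^se^\Psi$ with $\Psi$ tame, and put $z_i=F_i^+/F_i-1$. By Lemmas \ref{LemAdm} and \ref{LemRow}, $\Psi^+-\Psi$ is bounded whenever $\xi>0$. Taylor's formula therefore gives
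\[
e^{\Psi^+-\Psi}-1=\sum_iz_i\,\partial_i\Psi+O\Big(\sum_i\min(z_i^2,|z_i|)\Big).
\]
Inserting $z_i=D_i/\xi+D_i^*/\xi^2$, we get for $|\zeta|\le1/2$
\[
\xi^se^{\Psi^+-\Psi}-1=s\zeta+\binom s2\zeta^2+\sum_iD_i\,\partial_i\Psi+O\Big(\phi(\zeta)+\sum_i\big(|\zeta D_i|+D_i^2+|D_i^*|\big)\Big).
\]
The same holds for $|\zeta|>1/2$, since then $1+\xi^s+\zeta^2\le C\phi(\zeta)$ and $|D_i|\le2|\zeta D_i|$.

Now apply $\Sm$. The error term is controlled by \eqref{tail}, the definition of drift, and Cauchy--Schwarz with $\Sm[\zeta^2]\le Ca$. By Propositions \ref{PropZeta}--\ref{PropC}, the main terms give
\[
-\alpha sa+s(s-1)\Lambda+\binom s2\kappa_4\Omega+\dot\Psi .
\]
On the other hand, $\dot\Psi=\alpha sa-s(s-1)\Lambda-\binom s2\kappa_4\Omega+\dot\psi+O(a\mu^{-1/2})$.
\end{proof}

\begin{corollary}\label{CorStop}
Let $\varepsilon\in(0,1)$, $L>0$, and let $\psi$ be tame. There is $\mu_*$, depending on $\varepsilon$, $L$ and the tameness bounds, with the following property. Let $\tau$ be a stopping time before which $\mu\ge\mu_*$ and $\dot\psi\le La\mu^{-\delta}$. Then, starting from any state,
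\begin{equation}
|\E V_\tau-V_\ini|\le\varepsilon V_\ini,\qquad\E\big[V_\tau e^{\psi_\tau}\big]\le(1+\varepsilon)\,V_\ini\,e^{\psi_\ini},
\end{equation}
where the subscript $\ini$ marks the starting values.
\end{corollary}
\begin{proof}
Let $\varphi=\varepsilon\Omega/10-\mu^{-\delta/2}$. Then
\[
\dot\varphi=-\frac{\varepsilon\Omega}{10}-\frac\delta2\,a\mu^{-\delta/2}+O(a\mu^{-1/2}),
\]
which dominates the errors in Proposition \ref{PropStep} when $\mu\ge\mu_*$. Up to time $\tau$, the processes $Ve^\varphi$ and $Ve^{\psi+\varphi}$ are thus supermartingales, and $Ve^{-\varphi}$ is a submartingale. If $\tau>0$, then $\mu_\tau\ge\mu_*/2$ unless $\Gr=0$. So $|\varphi|\le\varepsilon/5$ at both ends for large $\mu_*$. Since $\tau\le n$, optional stopping finishes the proof.
\end{proof}

\subsection{Conclusion}
We prove that in every state with $d=0$,
\begin{equation}\label{order}
\E_*|\det A|^q\asymp V\asymp Z_0^sv_0^{s(s-1)} .
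\end{equation}
For the initial state this is Theorem \ref{ThmOrder}.

Take $\mu_*>2(\alpha+1)$ from Corollary \ref{CorStop} with $\varepsilon=1/2$ and $\psi=0$. Let $\tau$ be the first time when $\mu<\mu_*$ or $\Gr=0$. This time exists, because $\mu=\alpha+1$ when $R$ is empty. Then $\E V_\tau\asymp V_\ini$.

At time $\tau$, if $\Gr>0$, both $\mu$ and $v$ are bounded. Hence $V\asymp Z_0^s$ and $Z_\alpha\asymp Z_0$. By Proposition \ref{PropHyper}, the conditional $L^2$ and $L^{2s_*}$ norms of $\det A$ are both $\asymp\sqrt{Z_0}$. By H\"older's inequality, the conditional $q$-th absolute moment is $\asymp Z_0^s\asymp V_\tau$. Taking expectations proves \eqref{order}.\qed

\section{Proofs of Theorems \ref{ThmExact} and \ref{ThmUniv}}
\subsection{Gaussian entries}
In this subsection all rows are Gaussian, so $\Omega=0$.

\begin{definition}[$\mathcal R$]
Put $\mathcal R(M)=f_q^{\gau}(M)\big/\big(f_2(M)^s\,\bar v^{\,s(s-1)}\big)$.
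\end{definition}
This ratio depends only on the singular values of $M$, and $\mathcal R\asymp1$ by Theorem \ref{ThmOrder}. A state is equivalent to the mean matrix $\operatorname{diag}(\sqrt{\lambda_i})$, up to the factor $\Gr$, so $\mathcal R$ is also defined for states. By \eqref{Vcompare},
\begin{equation}\label{RV}
\E_*|\det A|^q=\mathcal R\,V\,\big(1+O(\sigma/\mu)\big).
\end{equation}

\begin{proposition}\label{PropCorank}
As $d\to\infty$, $\mathcal R(M)\to\mathcal C_q$ uniformly over all $M$ with at least $d$ zero singular values.
\end{proposition}
\begin{proof}
For the $d\times d$ zero matrix, $(\det A)^2$ is a product of independent chi-square variables. Hence
\begin{equation}\label{chi}
f_q^{\gau}(0_d)=\prod_{k=1}^d\frac{2^s\,\Gamma(k/2+s)}{\Gamma(k/2)},\qquad f_2(0_d)=d!,\qquad\bar v=d+1 .
\end{equation}
Separate even and odd $k$. Use $\mathsf G(z+1)=\Gamma(z)\mathsf G(z)$, Stirling's formula, and
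\[
\log\frac{\mathsf G(z+1+u)}{\mathsf G(z+1)}=u\,(z\log z-z)+\frac{u^2}2\log z+\frac u2\log2\pi+o(1),\qquad z\to\infty .
\]
This gives $\mathcal R(0_d)\to2^{-s(s-1)}\pi^{s/2}\,\mathsf G(\frac12)/\big(\mathsf G(s+\frac12)\mathsf G(s+1)\big)=\mathcal C_q$.

In general, rotate $M$ so that $d$ rows vanish, freeze them, and reveal all other rows. Throughout, $\mu\ge d$. Also $T_2(\mu)\ge d/\mu^2$, so Lemma \ref{LemT} gives
\begin{equation}\label{corank}
v/\mu^2\le C/d .
\end{equation}
By Corollary \ref{CorStop}, $\E V_\tau=(1+o(1))V_\ini$, where $\tau$ is the final time. The final state is equivalent to $0_d$. Applying \eqref{RV} at both ends gives $\mathcal R(M)=(1+o(1))\,\mathcal R(0_d)$.
\end{proof}

\begin{proposition}\label{PropSmall}
Fix $d$. Suppose $MM^T$ has $d$ eigenvalues not exceeding $\theta\bar\mu$. Replacing them by zeros multiplies $\mathcal R(M)$ by $1+o(1)$ as $\theta\to0$, uniformly in $M$.
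\end{proposition}
\begin{proof}
One replacement changes $\bar\mu$ by a factor of at most $2$ (Lemma \ref{LemAdm}), so it suffices to treat one eigenvalue $\lambda$. Take $M$ diagonal. Mark by $\circ$ the quantities with $\lambda$ replaced by zero, and by $-$ those with the corresponding row and column deleted. Then
\[
\det A=\det A^\circ+\sqrt\lambda\,\det A^-.
\]
The admissible densities satisfy $\rho=(1-u)\rho^\circ+u\rho^-$, where
\[
u=\frac{\lambda f_2(M^-)}{f_2(M)}=\frac\lambda{\lambda+\bar\mu^-}\le2\theta,\qquad f_2(M^\circ)=(1-u)f_2(M).
\]
The three variances are comparable, and $\bar\mu^\circ-\bar\mu^-=\bar v^-/\bar\mu^-\le\sqrt{\bar v^-}$. Hence $\bar v=\bar v^\circ(1+O(u))$. By Theorem \ref{ThmOrder}, $\E|\sqrt\lambda\det A^-|^q\le Cu^s\,\E|\det A|^q$. The claim follows from the triangle inequality in $L^q$, or from the subadditivity of $|\cdot|^q$ if $q<1$.
\end{proof}

\begin{proposition}\label{PropGauss}
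If $\bar v/\bar\mu^2\to0$, then $\mathcal R(M)\to\mathcal C_q$.
\end{proposition}
\begin{proof}
No row is frozen. Before each step, rotate the unrevealed rows so that $NN^T$ is diagonal. This changes neither $|\det A|$, nor $V$, nor the conditional law of the noise, so Proposition \ref{PropStep} and Corollary \ref{CorStop} still apply. Now $\sum_ja_j^2=T_2(\mu)$. By \eqref{Lambda} and Lemma \ref{LemT},
\begin{equation}
\Lambda=2(1-\beta)+\beta^2+O(\mu^{-1/2})=1+(1-\beta)^2+O(\mu^{-1/2}).
\end{equation}
Thus $v$ decreases faster than $\mu$, and $\beta$ is pushed towards $1$.

To make this precise, fix $\varepsilon$, then a large integer $d_0$, then a small $\theta$, and then a large $\mu_*$. Let $\tau$ be the first time when $\beta>1-\theta$ or $\mu<\mu_*$. Put $\psi=\log(v/\mu^2)-2\theta^{-2}\beta$. Before time $\tau$,
\[
\dot\psi=\beta(2-\beta)-2\theta^{-2}\beta(1-\beta)^2+O_\theta(\mu^{-1/2})\le O_\theta(\mu^{-1/2}).
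\]
If $\mu_\tau<\mu_*$, then $e^{\psi_\tau}\ge e^{-2/\theta^2}/\mu_*$. On the other hand, $e^{\psi_\ini}\le C\bar v/\bar\mu^2\to0$. Corollary \ref{CorStop} gives
\begin{equation}\label{stopG}
|\E V_\tau-V_\ini|\le\varepsilon V_\ini,\qquad\E[V_\tau;\ \mu_\tau<\mu_*]=o(V_\ini).
\end{equation}

If instead $\mu_\tau\ge\mu_*$, then at time $\tau$, by \eqref{Lambda},
\[
\sum_i\frac{\lambda_i}{(\mu+\lambda_i)^2}=\sum_j|w_j(\mu)|^2\le2\theta,\qquad\sum_{i\ge d_0}\frac1{\mu+\lambda_i}\ge a-\frac{d_0}\mu\ge\frac12 .
\]
Hence $\lambda_{d_0}/(\mu+\lambda_{d_0})\le4\theta$, and so $\lambda_{d_0}\le C\theta\mu_0$. Also $\sigma/\mu\le2\mu_*^{-1/2}$. By Propositions \ref{PropCorank} and \ref{PropSmall} and by \eqref{RV}, the parameters can be chosen so that $\E_*|\det A|^q/V$ is within $\varepsilon$ of $\mathcal C_q$ in all these states. In the remaining states this ratio is bounded, by \eqref{order}.

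Taking expectations and using \eqref{stopG}, we get $f_q^{\gau}(M)/V_\ini=\mathcal C_q+O(\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, \eqref{RV} completes the proof.
\end{proof}

\subsection{Replacing the entries}
We return to general $Y$, with $d=0$, and use Lindeberg's replacement method. For a state, put
\[
\Sigma=\sum_{j\in R}\sum_l(Q_j)_{ll}^{3/2}.
\]
By \eqref{Qdiag}, $(Q_j)_{ll}\le Ca_jc_l+\av{w_{jl}^2}$. With \eqref{ident} this gives $\sum_j(Q_j)_{ll}\le Cc_l$, so $\Sigma\le C\sum_lc_l^{3/2}$. Moreover, $\sum_ja_j^{3/2}$ and $\sum_lH_{ll}(\mu)^{3/2}$ are both at most $\sqrt{T_1(\mu)T_2(\mu)}\le C/\sigma$. We obtain the two bounds
\begin{equation}\label{Sigma}
\Sigma\le C\mu\,|c|^{1/2},\qquad\Sigma\le C\Big(\frac{\mu^{3/2}}v+\frac1\sigma\Big).
\end{equation}

\begin{proposition}\label{PropLind}
Consider a sequence of states with $\Sigma\to0$. If $q<3$, assume also that $\mu$ is bounded. Then
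\begin{equation}
\frac{\E_*|\det A|^q}{Z_0^sv_0^{s(s-1)}}=\mathcal R+o(1).
\end{equation}
\end{proposition}
\begin{proof}
Replace the unrevealed entries by Gaussian ones, one entry at a time, finishing each row before starting the next. At the entry $(j,l)$, write $\det A=X_0+Y_{jl}X_1$, where $X_0,X_1$ do not involve $Y_{jl}$. The cofactor $X_1$ is the determinant obtained by revealing row $j$ as $e_l$. It vanishes if $\Pi e_l=0$. Otherwise, by Lemmas \ref{LemAdm} and \ref{LemRow} and by \eqref{compare}, the corresponding state has $Z_0^+\asymp(Q_j)_{ll}Z_0$ and $v_0^+\asymp v_0$.

Let $q\ge3$. By \eqref{order}, $\E_*|X_1|^q\le C(Q_j)_{ll}^sV$. Also $\E_*|X_0|^q\le CV$. Indeed, $X_0$ is an affine function of row $j$. By \eqref{forms}, its $q$-th moment is at most a constant times that of the determinant with row $j$ fully Gaussian, to which \eqref{order} applies. Since two moments match, Taylor's formula and H\"older's inequality bound the effect of one replacement by
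\[
C\,\E_*\big(|X_0|^{q-3}|X_1|^3+|X_1|^q\big)\le C(Q_j)_{ll}^{3/2}\,V .
\]
The total effect is $O(\Sigma V)$.

Let $q<3$. For each $\varepsilon>0$, the function $|u|^q$ is uniformly within $\varepsilon$ of a smooth function with bounded third derivative. Apply the replacement to this function of $\det A/\sqrt{Z_0}$. As $\mu$ is bounded, \eqref{order} with exponent $3$ gives $\E_*|X_1|^3=O\big((Q_j)_{ll}^{3/2}Z_0^{3/2}\big)$. The total effect is at most $2\varepsilon+O_\varepsilon(\Sigma)$, and $v_0$ is bounded.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem \ref{ThmExact}]
The bulk condition implies $\mu_\ini\to\infty$, since $v\ge\mu$. Put
\[
\psi=\frac v{\mu^2}+\frac u{1+u},\qquad u=\mu_\ini^{1/4}\,\frac{|c|^2}{\mu^{3/2}} .
\]
The tameness bounds of $\psi$ do not depend on $\mu_\ini$. Since $|c|^2\le\mu$, we have $\psi_\ini\to0$. The dot derivative of $\log u$ is $-2+3a/2<0$. By \eqref{Lambda}, that of $v/\mu^2$ is
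\[
\frac v{\mu^2}\,(2a-\Lambda)\le\frac{2\beta v}{\mu^2}+O(\mu^{-1/2})=O(\mu^{-1/2}).
\]
So $\dot\psi\le C\mu^{-1/2}$.

Fix $\varepsilon<1/4$, and take $\mu_*>2(\alpha+1)$ from Corollary \ref{CorStop}. Let $\tau$ be the first time when $\mu<\mu_*$ or $\Gr=0$. Then $|\E V_\tau-V_\ini|\le\varepsilon V_\ini$, and
\[
\E[V_\tau\psi_\tau]\le\E\big[V_\tau(e^{\psi_\tau}-1)\big]\le(2\varepsilon+o(1))\,V_\ini .
\]
By Markov's inequality and \eqref{order}, the states with $\psi_\tau>\sqrt\varepsilon$ contribute at most $(C\sqrt\varepsilon+o(1))V_\ini$ to both $\E V_\tau$ and $f_q(M)$.

In the other states, $\mu<\mu_*$ and $u\le1$, so $|c|^2\le\mu_*^{3/2}\mu_\ini^{-1/4}\to0$. Hence $\Omega\to0$, and $\Sigma\to0$ by \eqref{Sigma}. Moreover $v/\mu^2\le\sqrt\varepsilon$. Proposition \ref{PropLind} and \eqref{Vcompare} give, uniformly over these states,
\[
\E_*|\det A|^q=\big(\mathcal R+O(\varepsilon^{1/4})+o(1)\big)\,V_\tau .
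\]
By Proposition \ref{PropGauss}, $\mathcal R$ is here uniformly close to $\mathcal C_q$ when $\varepsilon$ is small. Take expectations, pass to the limit along the sequence, and then let $\varepsilon\to0$. We get $f_q(M)\sim\mathcal C_qV_\ini$. The theorem follows from \eqref{Vcompare} and $\Omega_\ini=\bar\Omega+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUniv}]
Passing to subsequences, we may assume that $\bar v/\bar\mu^2$ converges. If the limit is zero, apply Theorem \ref{ThmExact} to $Y$ and to the normal law. Otherwise $v\asymp\mu^2\to\infty$ in the initial state, with constants depending on the limit. Then $\bar\Omega\to0$ by \eqref{Qdiag}, and $\Sigma\to0$ by \eqref{Sigma}. Proposition \ref{PropLind} and $\mathcal R\asymp1$ give $f_q(M)\sim f_q^{\gau}(M)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorGram}]
Append $n-p$ centered Gaussian rows to $U^T$. The absolute determinant of the resulting square matrix is $\det(U^TU)^{1/2}$ times an independent absolute Gaussian determinant of size $n-p$. By \eqref{chi}, its $q$-th moment is the quantity $f_q(M)$ of the corollary. Its polynomial $\chi$ is $\det(yI_n+MM^T)$, and its ordinary rows are the columns of $U$. So the theorems, as proved above, apply. The last claim follows from \eqref{corank} and \eqref{compare}.
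\end{proof}

\section{Final remarks}
Lemma \ref{LemT} and the inequality $T_1^2\le nT_2$ show that $\bar v\le Cn$ for every $M$. Under the assumptions of Theorem \ref{ThmOrder}, with $q\ge2$, we therefore have
\[
\|\det(M+B)\|_q\le Cn^{(q-2)/4}\,\|\det(M+B)\|_2 .
\]
Up to a constant, the ratio of the two norms is thus largest at $M=0$.

Two questions remain open when $\bar v\to\infty$ but the bulk condition fails, for instance for $M=\sqrt n\,I$. We have not found the limit of the Gaussian ratio $\mathcal R(M)$ there. We also expect Theorem \ref{ThmUniv} to hold there for $0<q<3$, but in that range we have proved only the order of magnitude.

\begin{thebibliography}{99}
\bibitem{BPZ} Z. Bao, G. Pan and W. Zhou, The logarithmic law of random determinant, \emph{Bernoulli} 21 (2015), 1600--1628.
\bibitem{Beck} D. Beck, On the fourth moment of a random determinant, arXiv:2207.09311.
\bibitem{BLP1} D. Beck, Z. Lv and A. Potechin, The sixth moment of random determinants, arXiv:2206.11356.
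\bibitem{BLP2} D. Beck, Z. Lv and A. Potechin, The sixth moment of random determinants for arbitrarily distributed random entries, arXiv:2607.26857.
\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna, Exponential growth of random determinants beyond invariance, arXiv:2105.05000.
\bibitem{CL} G. Cipolloni and B. Landon, Gaussian multiplicative chaos for i.i.d.\ matrices, arXiv:2605.29962.
\bibitem{Dembo} A. Dembo, On random determinants, \emph{Quart. Appl. Math.} 47 (1989), 185--195.
\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, On absolute moments of characteristic polynomials of a certain class of complex random matrices, arXiv:math-ph/0602032.
\bibitem{Girko} V. L. Girko, The central limit theorem for random determinants, \emph{Theory Probab. Appl.} 24 (1980), 729--740.
\bibitem{HS} Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.
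\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.
\bibitem{Muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{NV} H. H. Nguyen and V. Vu, Random matrices: law of the determinant, \emph{Ann. Probab.} 42 (2014), 146--167.
\bibitem{NRR} H. Nyquist, S. O. Rice and J. Riordan, The distribution of random determinants, \emph{Quart. Appl. Math.} 12 (1954), 97--104.
\bibitem{VZ} M. Vogel and O. Zeitouni, Deterministic equivalence for noisy perturbations, arXiv:2001.09024.
\end{thebibliography}

\end{document}
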